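# Long Sparse LASSO Paths and the Limits of Safe Feature Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SAFE method of El Ghaoui, Viallon and Rabbani solves a LASSO problem that does not fit in memory by lowering the penalty in stages, loading at most $M$ of the $n$ features each time. It is aimed at very sparse models. We ask how long such a continuation can last if no solution along the way has more than $k$ non-zeros. We construct a LASSO path that obeys this limit and passes through $\lfloor n/(2k-3)\rfloor^{k-1}$ different models, which is the maximum possible up to a factor $2^{O(k)}$. For fixed $k$ and a fixed number $m$ of observations, the worst case is $\Theta(n^{\min(k-1,\lfloor m/2\rfloor)})$. It follows that, for $M<\lfloor n/(2k-3)\rfloor$, no feature-by-feature safe test brings the number of stages below order $n^{k-1}/M$. We also show that finding the first penalty value at which the path exceeds $k\ge3$ features takes time $n^{k-o(1)}$ under the weighted clique hypothesis. The homotopy method matches this bound.

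## 1 Introduction

Regression with an $\ell_1$ penalty is most useful when a few features must be picked out of a great many. Given a matrix $X\in\mathbb R^{m\times n}$ with columns (features) $x_1,\dots,x_n$ and a response $y\in\mathbb R^m$, the LASSO problem is

$$\mathcal P(\lambda):\quad \min_w\ \tfrac12\|Xw-y\|_2^2+\lambda\|w\|_1 .$$

Its solution vanishes for $\lambda\ge\lambda_{\max}:=\|X^Ty\|_\infty$. We say that the path is *$k$-sparse* down to $\lambda_d>0$ if, for every $\lambda\ge\lambda_d$, the solution is unique and has at most $k$ non-zeros. The *models* on the path are the sign vectors of these solutions.

El Ghaoui et al. (2010) introduced safe tests, which certify in advance that a coefficient is zero. Their Algorithm 1 uses such a test to work under a memory limit. It lowers $\lambda$ as far as it can while at most $M$ features survive, solves the reduced problem, and repeats. On a text data set with $n=127{,}025$ and $M=1000$, it reached its target in 25 stages. Sharper tests have since been found (Liu et al., 2014; J. Wang et al., 2015). Y. Wang et al. (2016) bounded the number of stages when the diameter of the safe region, rather than the number of survivors, is prescribed.

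In this paper we ask how far better tests can take this scheme when every model on the way is small. The answer depends on $R(n,m,k)$, the largest number of models on a $k$-sparse path with $n$ features and $m$ observations. For $k\ge2$, $m\ge2k-2$ and $n\ge4k-6$, we prove

$$\Big\lfloor\frac{n}{2k-3}\Big\rfloor^{k-1}\ \le\ R(n,m,k)\ \le\ 2\Big(\frac{2en}{k-1}\Big)^{k-1}. \tag{1}$$

Thus, for fixed $k$, the LASSO can run through a constant fraction of all sets of $k-1$ features before it ever selects $k+1$. For $k\ge4$ this also happens with columns of unit norm. With the values of $n$ and $M$ above, there is a 5-sparse path on which Algorithm 1 needs more than $10^{14}$ stages, whichever feature-by-feature test it uses.

The known long paths are dense. Mairal and Yu (2012) showed that the worst case without a sparsity limit is $(3^n+1)/2$ segments, after Gärtner et al. (2012) had given an exponential example for the support vector machine. Used with $k$ features, the Mairal–Yu example gives a bound that does not grow with $n$. In parametric linear programming with $k$ variables and $n$ constraints, the worst case is $\Theta(n^{\lfloor k/2\rfloor})$ vertices (McMullen, 1970; Amenta and Ziegler, 1999), so the exponent in (1) is about twice what that analogy suggests. Short paths are guaranteed under incoherence (Donoho and Tsaig, 2008) and under random perturbation (Li and Singer, 2018). To our knowledge, the worst case for sparse paths had not been determined.

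Long paths have also been used to prove hardness, by Disser and Skutella (2013) for parametric linear programs and by Sharma (2026) for tuning the LASSO by validation. We follow their idea of letting the path enumerate candidate solutions. Because our path is sparse, this yields an exact exponent for each $k$.

Our examples are badly conditioned, and our bounds concern an interval of penalties. They do not restrict methods that work at $\lambda_d$ alone, such as dynamic screening (Fercoq et al., 2015).

Section 2 constructs the path. Section 3 draws the consequences for memory-limited SAFE and for the choice of penalty. Two computations are left to the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on parameters declared fixed.

## 2 Long sparse paths for the LASSO

### 2.1 Optimality conditions and an upper bound

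All solutions of $\mathcal P(\lambda)$ share the scaled residual $u(\lambda)=(y-Xw)/\lambda$. It is the projection of $y/\lambda$ on the set $\{u:\|X^Tu\|_\infty\le1\}$. A vector $w$ is a solution exactly when its scaled residual $u$ satisfies

$$|x_i^Tu|\le1\ \text{ for all } i,\qquad x_i^Tu=\operatorname{sign}(w_i)\ \text{ if } w_i\ne0. \tag{2}$$

Feature $i$ is *tight* if $|x_i^Tu(\lambda)|=1$. We use three standard facts.

- **(F1)** If the tight columns are linearly independent, the solution is unique.
- **(F2)** Let $X^r\to X$ and $\lambda_r\to\lambda>0$. The corresponding solutions are bounded, and their limit points solve $\mathcal P(\lambda)$. Hence the residuals converge, and a feature that is tight for infinitely many $r$ is tight in the limit.
- **(F3)** The solution of least Euclidean norm is continuous in $\lambda$. Indeed, the solution set is $\{w:Xw=y-\lambda u,\ \|w\|_1\le u^T(y-\lambda u)\}$ with $u=u(\lambda)$. This polyhedron moves continuously, by the error bound of Hoffman (1952).

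Consider a $k$-sparse path. By (2), interpolating between two solutions with the same signs gives solutions, so each model occupies an interval (Mairal and Yu, 2012). A model with exactly $k$ non-zeros occupies a relatively open interval, since its coefficients stay non-zero nearby and no other can join them. Two such models are therefore never adjacent. The first model is zero, so there are at most $2\sum_{j<k}2^j\binom nj$ models. This gives the upper bound in (1).

There is also a bound in terms of $m$. For a non-zero solution $w$, let $F$ be the face of $\operatorname{conv}\{\pm x_i\}$ whose relative interior contains $Xw/\|w\|_1$. This point is a convex combination, with positive weights, of all the signed columns in $F$. The combination defines a vector $w'$ with $Xw'=Xw$ and $\|w'\|_1\le\|w\|_1$. By optimality no cancellation occurs, and by uniqueness $w'=w$. So $F$ determines the model. A polytope in $\mathbb R^m$ with at most $2n$ vertices has $O(n^{\lfloor m/2\rfloor})$ faces for fixed $m$ (McMullen, 1970). Hence

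$$R(n,m,k)=O(n^{\lfloor m/2\rfloor}). \tag{3}$$

### 2.2 Basic idea

We make the path count in base $N$ with $k-1$ digits. Each digit is stored in a group of features, of which normally just one is active. We first describe a class of systems that the LASSO can imitate.

A *cascade* has a time $\tau\in[0,\bar\tau]$ and weights $v_1,\dots,v_n\ge0$, one for each feature. The features are divided into ordered *levels*. Each level $h$ has some *outputs*, which are linear functions of its weights. One of them is its total weight $W_h$. Each feature $i$ has a *score*

$$s_i=\beta_i\tau+c_i+\sum_oA_{io}\,o(v),\qquad \beta_i\ge0,\quad c_i<0,$$

where $o$ ranges over the outputs of earlier levels.

Let $\sigma_h$ be the maximum of $0$ and the scores in level $h$. For a tolerance $\eta$, a feature $i$ of level $h$ is a *contender* if $s_i\ge\sigma_h-\eta$. The pair $(\tau,v)$ is an *$\eta$-state* if only contenders have positive weight and $|W_h-\sigma_h|\le\eta$ for all $h$. Roughly, the best feature in each level receives a weight equal to its score.

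**Lemma (Embedding).** *For a cascade with $q$ outputs and $0<\eta<1$, there are $X\in\mathbb R^{(q+1)\times n}$, $y\in\mathbb R^{q+1}$, $T\ge\bar\tau/\eta$ and $b_1,\dots,b_n>0$ with the following properties, where $\lambda(\tau)=1/(T+\tau)$.*

1. *We have $\lambda(0)>\lambda_{\max}$, and $x_i^Tu(\lambda)>0$ for all $i$ and all $\lambda\ge\lambda(\bar\tau)$.*
2. *For $\tau\in[0,\bar\tau]$ and any solution $w$ of $\mathcal P(\lambda(\tau))$, the weights $v_i=w_i/(\lambda(\tau)b_i)$ form an $\eta$-state. Every tight feature is a contender in it.*
3. *On these states, each output, and also the constant $1$, is within $\eta$ of a fixed linear function of $u(\lambda(\tau))$.* ∎

The proof is in Appendix A. It gives each level a much smaller scale than the previous one, in the spirit of the deformed products of Amenta and Ziegler (1999).

The main difficulty is the carry. When a digit changes from $j$ to $j+1$, both features are active for a moment. In that moment the next digit must be reset, which also takes two features, and so on down the levels. A plain counter therefore spends two features per digit and gives only the exponent $k/2$. We avoid this with extra features that take over the next level just before a carry and release it just after. The reset then involves no change of support in any later level.

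### 2.3 Constructing the counter

Fix $L\ge1$, $N\ge2$, $\Lambda\ge10N^2$, $K=100N^3\Lambda$ and $\bar\tau=N+1$. Define

$$S_a(t)=2at-a^2=t^2-(t-a)^2,\qquad \mathcal A=\{\tfrac32,\tfrac52,\dots,N-\tfrac12\}.$$

The counter has $L$ levels. Level $h$ contains $N$ *digits*, with weights $v_{h,j}$ for $j\in[N]$, and has a *clock* $\tau_h$:

$$\tau_1=\tau,\qquad \tau_{h+1}=\Lambda(P_h-1),\qquad P_h=\sum_{j}v_{h,j}/j^2 .$$

Every level but the first also contains $N-1$ *holds* and one *stop*.

| Feature | Score |
|---|---|
| digit $j\in[N]$ of level $h$ | $S_j(\tau_h)$ |
| hold $a\in\mathcal A$ of level $h+1$ | $K\,(S_a(\tau_h)-W_h)$ |
| stop of level $h+1$ | $K\,(W_h-N^2-N/2)$ |

This is a cascade with $(2L-1)N$ features and the $2L-1$ outputs $W_1,\dots,W_L,P_1,\dots,P_{L-1}$. All its constants satisfy $c_i\le-1$. We take $\eta=1/100$ and call an $\eta$-state simply a *state*.

Three observations hold in every state. First, $S_j(t)$ is a concave quadratic in $j$, with $S_{j+1}(t)-S_j(t)=2t-2j-1$. So only the digit nearest to $\tau_h$ can be a contender, unless $\tau_h$ is within $\eta/2$ of some $a\in\mathcal A$. In that case only the digits $a\pm\frac12$ can be contenders.

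Second,

$$S_a(t)-\max\{S_{a-1/2}(t),S_{a+1/2}(t)\}=\tfrac14-|t-a|. \tag{4}$$

Since $W_h\ge\sigma_h-\eta$, hold $a$ of level $h+1$ scores at most $K(0.26-|\tau_h-a|)$. In particular it scores at most $-1$ when $|\tau_h-a|\ge\frac38$.

Third, $\tau_{h+1}\le\Lambda W_h$, so

$$S_j(\tau_{h+1})\le2N\Lambda W_h\qquad(j\in[N]). \tag{5}$$

**Low and high levels.** Call level $h$ *low* if $\tau_h\le0$, and *high* if $\sigma_h\ge N^2+3N/4$. Each property passes to level $h+1$ and leaves it with at most one contender.

If level $h$ is low, its digits score at most $-1$, so $P_h=0$ and $\tau_{h+1}=-\Lambda$. Level $h+1$ is then low. Its digits and holds score at most $-1$, so only its stop can be a contender.

If level $h$ is high, then $D:=W_h-N^2-N/2\ge0.49$, and hence $W_h\le3N^2D$. In level $h+1$ the stop scores $KD$, the holds at most $0.26K$, and the digits at most $0.06KD$ by (5). So the stop is the only contender, and level $h+1$ is high.

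**Free levels.** Call a level *free* if all its holds and its stop score at most $-1$. Level 1 is free. Suppose level $h$ is free. Let $j\in[N]$ be a digit nearest to $\tau_h$, and put $d=\tau_h-j$. Statements about level $h+1$ are to be ignored when $h=L$.

If $\tau_h\le N+\frac18$, then $W_h\le N^2+N/4+\eta$, so the stop of level $h+1$ scores at most $-1$.

If $\tau_h$ is at distance at least $\frac18$ from $\mathcal A$, then only digit $j$ can be a contender, and $v_{h,j}=W_h$ is within $\eta$ of $\max(0,j^2+2jd)$. Since $\tau_{h+1}=\Lambda(v_{h,j}-j^2)/j^2$, we then have

$$d\le-\tfrac18\ \Rightarrow\ \tau_{h+1}<0,\qquad d\ge\tfrac18\ \Rightarrow\ \tau_{h+1}\ge\frac{\Lambda}{5N}\ge N+1. \tag{6}$$

There are five cases. In the last three we assume that case 2 does not apply.

1. **$|d|\le\frac18$.** We say that level $h$ is *centered at $j$*. Digit $j$ is its only contender, and $\sigma_h\ge\frac34$. Level $h+1$ is free.
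2. **$|\tau_h-a|<\frac18$ for some $a\in\mathcal A$.** Level $h$ has at most two contenders, $\sigma_h\ge1$, and $W_h\le N^2$. By (4), hold $a$ of level $h+1$ scores at least $K(\frac18-\eta)>K/10$. The digits of that level score at most $K/50$ by (5), and its other scores are negative. So level $h+1$ has one contender and is high.
3. **$d<-\frac18$.** Level $h$ has at most one contender. By (6), level $h+1$ is low. Its only possible contender is hold $j-\frac12$, if $j>1$.
4. **$\frac18<d\le\frac38$.** Level $h$ has one contender. By (6), level $h+1$ is high. It has at most two contenders: digit $N$, and either hold $j+\frac12$ (if $j<N$) or the stop (if $j=N$).
5. **$d>\frac38$.** Then $j=N$. Level $h$ has one contender and is itself high.

Go down from level 1 for as long as the levels are centered. The first level that is not centered, if there is one, falls under cases 2–5, and all later levels are low or high. Hence at most one level has two contenders. This requires case 2 or case 4, and then $\sigma_L\ge1$.

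**Counting.** Take one state for each $\tau\in[0,N+1]$, and suppose the clocks depend continuously on $\tau$. Say that level $h$ *sweeps* an interval of time if it is free throughout, with $\tau_h\le0$ at the start and $\tau_h\ge N+1$ at the end. Level 1 sweeps $[0,N+1]$.

Suppose level $h$ sweeps $I$. For $j\in[N]$, let $t_j^+$ be the first time in $I$ at which $\tau_h=j+\frac18$. Let $t_j^-$ be the last earlier time at which $\tau_h=j-\frac18$. The intervals $[t_j^-,t_j^+]$ are disjoint and come in the order of $j$. On the $j$-th of them level $h$ is centered at $j$, and by (6) level $h+1$ sweeps it. Induction on $h$ completes the proof of the following.

**Lemma (Counter).**

1. *A state has at most $L+1$ contenders. If it has $L+1$, then $\sigma_L\ge1$.*
2. *If level $L$ is neither low nor high, then all earlier levels are centered, and $0<\tau_h\le N+1$ for all $h$.*
3. *In a family of states with continuous clocks, for each $(j_1,\dots,j_{L-1})$, level $L$ sweeps an interval on which the earlier levels are centered at these digits. For each $(j_1,\dots,j_L)\in[N]^L$ there is a time at which all levels are centered at these digits, and these times occur in lexicographic order.* ∎

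We call these $N^L$ times the *sample times*.

### 2.4 SPARSE-PATH theorem

Let $L=k-1$, apply the Embedding Lemma to the counter, and set $\lambda_d=\lambda(N+1)$. The matrix has $2L$ rows, and $\lambda_d\ge\lambda(0)/(1+\eta)>0.99\,\lambda_{\max}$. By part 1 of the Counter Lemma, at most $k$ features are tight at any $\lambda\ge\lambda_d$.

By (F3), part 3 applies to the least-norm solutions. At a sample time, the tight features are the digits $j_1,\dots,j_L$, and each has weight at least $0.74$. They have positive weight in every solution, because by part 3 of the Embedding Lemma the values of $W_h$ for two solutions differ by at most $2\eta$.

Finally, perturb $X$ so that any $2L$ columns are linearly independent. By (F2), a small enough perturbation keeps the number of tight features at most $k$ for all $\lambda\ge\lambda_d$, and keeps the supports at the sample times. Since $k\le2L$, the solution is now unique by (F1).

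Zero rows and columns can be added freely. Using the construction with $L=\min(k-1,\lfloor m/2\rfloor)$ matches both upper bounds of Section 2.1. We summarize.

**Theorem (SPARSE-PATH).** *Let $k,N\ge2$. There is a LASSO problem with $m=2k-2$ observations and $n=(2k-3)N$ features whose path is $k$-sparse down to some $\lambda_d\ge0.99\,\lambda_{\max}$ and has the following property. There are $k-1$ disjoint groups of $N$ features such that every choice of one feature from each group is the support at some $\lambda\ge\lambda_d$. These $N^{k-1}$ supports appear in lexicographic order as $\lambda$ decreases.*

*Consequently (1) holds, and for fixed $k,m\ge2$,*

$$R(n,m,k)=\Theta\big(n^{\min(k-1,\,\lfloor m/2\rfloor)}\big).\qquad∎$$

### 2.5 Long sparse paths for scaled data

Data are *scaled* if $\|y\|=1$ and $\|x_i\|=1$ for all $i$. Scaling matters when $k=2$: a model with one feature must then use the feature most correlated with $y$, so a 2-sparse path has $O(1)$ models. We show that for $k\ge4$ the exponent is still $k-1$. We leave $k=3$ open.

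Let $L=k-1\ge3$. Embed only the first $L-1$ levels of the counter, with outputs $W_h$ and $P_h$ for $h<L$. This gives data $(X,y)$ with $2L-1$ rows. Each resulting state extends to a state of the full counter, by putting weight $\sigma_L$ on a best feature of level $L$.

The scores of level $L$ do not involve $\tau$ directly, because $L\ge3$. If the embedding tolerance is small enough, part 3 of the Embedding Lemma therefore gives vectors $g_j$ such that

$$|g_j^Tu(\lambda(\tau))-s_j|\le1/200$$

for all $\tau\in[0,N+1]$ and all features $j$ of level $L$. Add an index $0$ with $g_0=0$ and $s_0=0$. Any index $j$ that maximizes $g_j^Tu(\lambda(\tau))$ satisfies $s_j\ge\sigma_L-1/100$.

We lift the columns to the unit sphere of $\mathbb R^{2L}$ by inverse stereographic projection, and add the pole $p$ as a feature:

$$\tilde x_i=\frac{(2x_i,\ \|x_i\|^2-1)}{\|x_i\|^2+1},\qquad p=(0,1),\qquad \tilde y=(y,Y).$$

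We have

$$\tilde x_i^T(u,1)=1-\frac{2(1-x_i^Tu)}{\|x_i\|^2+1}.$$

For $u=u(\lambda)$ and $\lambda\ge\lambda_d$, this lies in $(-1,1]$, and it equals $1$ exactly when $i$ is tight.

Take $Y$ large. By (2), the lifted problem has scaled residual $(u(\lambda),1)$ for $\lambda_d\le\lambda\le Y$. Its solutions correspond to the solutions $w$ of the original problem. The coefficient of $\tilde x_i$ is $w_i(\|x_i\|^2+1)/2$. That of $p$ is $Y-\lambda-\sum_iw_i(\|x_i\|^2-1)/2$, which is positive for $\lambda<Y$.

The pole uses up one non-zero, so we make it serve as the last level. Replace $p$ by $2N+1$ unit vectors $p+\zeta(g_j,0)+O(\zeta^2)$. Move all columns by $O(\zeta^2)$ on the sphere so that any $2L$ are independent.

Suppose that a fixed non-empty set $S$ is tight along a sequence $\zeta\to0$, at penalties converging to some $\lambda\in[\lambda_d,Y]$. By (F2), the lifted features in $S$ are tight at $\lambda$. The copies of the pole have correlations tending to $+1$. Comparing these correlations to first order in $\zeta$ shows that each copy $j\in S$ maximizes $g_j^Tu(\lambda)$. There are two cases.

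- If $\lambda>\lambda(0)$, then $u(\lambda)$ is a positive multiple of $u(\lambda(0))$, where all scores are at most $-1$. Hence $S=\{0\}$.
- Otherwise $S\setminus\{0\}$ consists of contenders, and $0\in S$ only if $\sigma_L\le1/100$. Part 1 of the Counter Lemma gives $|S|\le L+1=k$.

So for small $\zeta$ at most $k$ features are tight at any $\lambda\ge\lambda_d$, and the solution is unique. At a sample time the same argument gives $S\subseteq\{j_1,\dots,j_L\}$. All these features have non-zero coefficients, by (F2). Dividing $\tilde y$ and $\lambda$ by $\|\tilde y\|$ gives the following.

**Theorem (SCALED-PATH).** *Let $k\ge4$ and $N\ge2$. There are scaled data with $m=2k-2$ and $n=(2k-3)N+1$ whose path is $k$-sparse down to some $\lambda_d$ and visits $N^{k-1}$ supports in lexicographic order, as in the SPARSE-PATH theorem.* ∎

## 3 Limits on using SAFE

### 3.1 Number of stages under a memory limit

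A stage of the continuation starts from the solution at some $\lambda_0$. It chooses $\lambda<\lambda_0$, eliminates all but at most $M$ features, and solves $\mathcal P(\lambda)$ on the rest. The first stage starts at $\lambda_{\max}$, and the last ends at $\lambda_d$.

Call a test *a priori* if every feature it eliminates is zero in all solutions of $\mathcal P(\lambda)$, and remains so after we append any column that leaves the solutions at penalties $\ge\lambda_0$ optimal. A safe test that judges $x_i$ from $x_i$, $y$, $\lambda$ and the earlier solutions is a priori, since it cannot tell whether such a column is present. This covers the SAFE-LASSO test and the sequential tests of Liu et al. (2014) and J. Wang et al. (2015).

Call a test *interval-safe* if it keeps every feature that is active anywhere in $[\lambda,\lambda_0]$. We claim that every a priori test is interval-safe.

Let $w'$ solve $\mathcal P(\lambda')$ for some $\lambda'\in[\lambda,\lambda_0]$, with $w_i'\ne0$. Put

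$$\gamma=y^Tu(\lambda')=\lambda'\|u(\lambda')\|^2+\|w'\|_1>0,$$

and append the column $y/\gamma$. Projection is a monotone map, so $0\le y^Tu(\lambda'')\le\gamma$ for all $\lambda''\ge\lambda'$. The solutions at those penalties therefore remain optimal.

At $\lambda$, give the old columns the coefficients $(\lambda/\lambda')w'$, and the new column the coefficient $(1-\lambda/\lambda')\gamma$. The scaled residual is $u(\lambda')$, so (2) holds. This solution uses feature $i$, so an a priori test must keep it. The claim follows.

On the paths of Section 2, any $M+1\le N$ consecutive sample supports have distinct last digits. An interval-safe stage therefore covers at most $M$ of them.

Conversely, on any $k$-sparse path, $\lfloor M/k\rfloor$ consecutive models involve at most $M$ features. Consider the ideal test that keeps exactly the features active in $[\lambda,\lambda_0]$. If $M\ge2k$, it can advance by $\lfloor M/k\rfloor-1\ge M/(3k)$ models per stage.

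**Theorem (SAFE-STAGES).** *Let $M<N$. On the problems of Section 2, continuation with memory limit $M$ needs at least $N^{k-1}/M$ stages with any interval-safe test, and so with any a priori test. For $M\ge2k$, the ideal interval-safe test finishes every $k$-sparse path in at most $1+3kR(n,m,k)/M$ stages.*

*Hence, for fixed $k\ge2$, $m\ge2k-2$ and $2k\le M<\lfloor n/(2k-3)\rfloor$, the best worst-case number of stages among interval-safe tests is $\Theta(n^{k-1}/M)$.* ∎

The lower bound holds even if the test knows the whole path. The figure in the introduction comes from $k=5$ and $N=18{,}146$.

### 3.2 Run-time for reaching a prescribed cardinality

El Ghaoui et al. (2010) choose $\lambda$ so as to obtain a list of features of a prescribed length. Suppose we want the first penalty value, coming down from $\lambda_{\max}$, at which the path exceeds $k$ features. No interval-safe continuation with memory $k$ can go beyond this value.

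The homotopy method (Osborne et al., 2000; Efron et al., 2004) finds it by visiting the models in turn. Assume, as usual, that it meets no ties, so that one feature enters or leaves at each step. For fixed $k$, a step costs $O(n)$ operations once $X^TX$ and $X^Ty$ are known. By Section 2.1 the total is $O(mn^2+n^k)$, which is $O(n^k)$ when $k\ge3$ and $m=O(n)$.

The *weighted clique hypothesis* states that for every $k\ge3$ and $\delta>0$, the maximum weight of a $k$-clique in an $N$-vertex graph with polynomially bounded integer edge weights cannot be computed in time $O(N^{k-\delta})$, even with randomization (Abboud et al., 2014; Backurs and Tzamos, 2017). For $k=3$, it is equivalent to the hypothesis that all-pairs shortest paths has no $O(N^{3-\delta})$ algorithm (Vassilevska Williams and Williams, 2010).

In Appendix B we make the counter add up edge weights while it enumerates $k-1$ vertices. Further features enter only if some $k$-th vertex completes a heavy clique. This gives the following result.

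**Theorem (CARDINALITY).** *Fix integers $3\le k<k'$ and $0<\delta<1$. Consider inputs $(X,y,\lambda_d)$ with $O(\log n)$-bit rational entries, where $X$ has full column rank and $n+O(1)$ rows. Under the weighted clique hypothesis, no algorithm running in time $O(n^{k-\delta})$ distinguishes between the following cases:*

- *the path is $k$-sparse down to $\lambda_d$;*
- *the solution at some $\lambda\ge\lambda_d$ has at least $k'$ non-zeros.*

*This remains true for inputs on which the homotopy method meets no ties while the support has at most $k$ elements.* ∎

## Appendix A. Expression of $X$ and $y$ for a cascade

We prove the Embedding Lemma. Let the cascade have $H$ levels. Let $C\ge2$ bound $n$, $q$, $\bar\tau$, $1/\eta$ and the absolute values of all coefficients. In this appendix, $O(\cdot)$ hides factors that are polynomial in $C$ for fixed $H$, and $\varepsilon>0$ is small.

**The data.** For an output $o$ of level $h$, set $d(o)=2h-1$ if $o=W_h$, and $d(o)=2h$ otherwise. Let $o_i$ be the coefficient of $v_i$ in $o$. Set $A_{io}=0$ unless $o$ belongs to a level before that of $i$. Index the rows by $0$ and by the outputs. For a feature $i$ of level $h$, put $\rho_i=\varepsilon^{4h-2}$ and

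$$z_i(0)=\rho_i\beta_i,\qquad z_i(o)=\varepsilon^{d(o)}o_i-\rho_i\,\varepsilon^{-d(o)}A_{io}.$$

Let $Z$ have columns $z_i$, and let $T=\varepsilon^{-2H}$. The vector $y$ has entry $1$ in row $0$, entry $1/T$ in each row $W_h$, and zeros elsewhere. Finally,

$$b_i=Tz_i^Ty-\rho_ic_i,\qquad x_i=z_i/b_i .$$

If $A_{lo}\ne0$, then $\rho_l\varepsilon^{-2d(o)}\le\varepsilon^2$. Hence

$$\varepsilon^{-d(o)}z_l(o)=o_l+O(\varepsilon^2)\qquad\text{for all }l,o. \tag{7}$$

For $i$ in level $h$, the number $\varepsilon^{d(o)}z_i(o)/\rho_i$ equals:

- $-A_{io}$ for outputs of earlier levels;
- $1$ for $o=W_h$;
- $\varepsilon^2o_i$ for the other outputs of level $h$;
- $0$ for outputs of later levels.

Multiplying by (7) and summing over the rows, we get

$$\frac{z_i^TZv}{\rho_i}=W_h-\sum_oA_{io}\,o(v)+O(\varepsilon^2)\|v\|_1 . \tag{8}$$

Also, $z_i^Ty=\rho_i\beta_i+\varepsilon^{2h-1}(1+O(\varepsilon^2))/T$. Since $\beta_i\ge0$ and $c_i<0$, this gives

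$$z_i^Ty/\rho_i=\beta_i+O(\varepsilon),\qquad b_i/\rho_i\ge1/(2\varepsilon). \tag{9}$$

**A non-negative problem.** Let $v$ minimize $\frac12\|Zv-(T+\tau)y\|^2+b^Tv$ over $v\ge0$. A minimizer exists because $b>0$. The gradient

$$G_i=z_i^TZv-\tau z_i^Ty-\rho_ic_i \tag{10}$$

satisfies $G_i\ge0$ and $v_iG_i=0$. By (8) and (9),

$$G_i/\rho_i=W_h-s_i+\xi_i,\qquad \xi:=\max_i|\xi_i|=O(\varepsilon)(1+\|v\|_1).$$

Put $V_h=W_1+\dots+W_h$. In level $h$ we have $|s_i|\le2C^3(1+V_{h-1})$. If $W_h>0$, then $G_i=0$ for some $i$ in that level, so $W_h\le2C^3(1+V_{h-1})+\xi$. By induction,

$$1+\|v\|_1\le(2C^3+2)^H(1+\xi).$$

For small $\varepsilon$ it follows that $\|v\|_1=O(1)$ and $\xi\le\eta/2$.

The inequalities $G_i\ge0$ give $\sigma_h\le W_h+\xi$. If $G_i=0$, then $s_i\ge W_h-\xi\ge\sigma_h-\eta$, so $i$ is a contender and $W_h\le\sigma_h+\xi$. The last inequality also holds when $W_h=0$. Thus $(\tau,v)$ is an $\eta$-state.

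**Back to the LASSO.** Put $w_i=\lambda(\tau)b_iv_i$. The scaled residual is $u=(T+\tau)y-Zv$, and

$$x_i^Tu=1-G_i/b_i .$$

Since $G_i/\rho_i=O(1)$, (9) shows that this number lies in $(0,1]$. So $w$ satisfies (2), and $i$ is tight exactly when $G_i=0$. Every other solution has the same $u$. It is therefore non-negative and comes from a minimizer $v$ in the same way. This proves part 2.

At $\tau=0$, the choice $v=0$ gives $G_i=-\rho_ic_i>0$. Hence $0<Tx_i^Ty<1$ for all $i$, and part 1 follows.

For part 3, the entry of $u$ in row $0$ is $u_0=T+\tau+O(\varepsilon^2)$, so $u_0/T=1+O(\varepsilon^2)$. Let $\chi_o$ be $1$ if $o$ is a total weight and $0$ otherwise. By (7) and $1/T\le\varepsilon^{d(o)}$,

$$o(v)=\varepsilon^{-d(o)}\big(\chi_o\,u_0/T-u_o\big)+O(\varepsilon^2).$$

This completes the proof. For fixed $H$, we may take $\varepsilon$ to be a power of two with $1/\varepsilon=C^{O(1)}$.

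## Appendix B. Computing clique weights with the counter

We prove the CARDINALITY theorem. Let $L=k-1\ge2$.

Take $k$ copies of the vertex set, and label each copy by the odd integers in $[N]$, with $N$ even. Add a large common amount to all edge weights. Give weight $0$ to all other pairs of labels, including those with an even label. We obtain integers $0\le\omega_{gh}(i,j)\le\Omega=N^{O(1)}$ for $1\le g<h\le k$. A string of labels has weight

$$\omega(j_1,\dots,j_k)=\sum_{g<h}\omega_{gh}(j_g,j_h).$$

If the graph has a $k$-clique, the heaviest string is a heaviest clique. By bisection, it suffices to decide whether some string has weight at least a given integer $B\le k^2\Omega$. If one does, then so does one with odd labels.

### B.1 The modified cascade

Let $\Gamma=3kN\Omega$, and let $\mu$ be the largest power of two not exceeding $1/(800N\Gamma)$. We choose $\Lambda$, $1/\nu$ and $1/\eta$ in this order. Each is a power of two of size $N^{O(1)}$, large enough for the inequalities below. In particular $\nu\le\mu$ and $\eta\le1/400$.

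Define

$$p_{h,j}=\frac{v_{h,j}}{j^2}\quad(h<L),\qquad p_{L,j}=\frac{v_{L,j}}{j(j+1)},\qquad Q=\sum_{j\text{ odd}}p_{L,j},$$

$$\alpha_{h,j}=\sum_{g<h}\sum_i\omega_{gh}(i,j)\,p_{g,i}\quad(2\le h\le k),\qquad E_h=\sum_jj\,p_{h,j}-\tau_h\quad(2\le h<L).$$

Note that $\alpha_{h,j}=0$ for even $j$. Change the score of digit $j$ to $S_j(\tau_h+\mu\alpha_{h,j})$ in levels $2\le h<L$, and to $S_j(\tau_L+\nu\alpha_{L,j})$ in level $L$. Then append $k'-L$ levels. Each has $N$ *probes*, with scores

$$\Pi_l=\frac{Q-1}{2\nu}+\Big(\sum_{h=2}^{L-1}\frac{E_h}{\mu}+\alpha_{k,l}-B+\frac12\Big),\qquad l\in[N].$$

We claim that an $\eta$-state of this system restricts to a state of the counter, and that its contenders in the first $L$ levels are contenders there. We argue by induction on the level.

Suppose the claim holds for level $g$, and an odd digit $i$ has positive weight in it. Comparison with digit $i+1$ gives $\tau_g\le i+0.505$, and so

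$$\sigma_g\le i^2+1.01\,i+0.01<N^2,\qquad p_{g,i}\le3, \tag{11}$$

where $\sigma_g$ refers to the unmodified counter. If the claim holds before level $h$, then $0\le\alpha_{h,j}\le\Gamma$. The scores of level $h$ have therefore been raised by at most $2N\mu\Gamma\le1/400$, which proves the claim for level $h$.

On all states of the counter, the bracket in $\Pi_l$ is bounded by some $U=N^{O(1)}$ that does not depend on $\nu$. We require $1/(2\nu)\ge U+1$. Then $\Pi_l\le-1$ whenever $Q=0$. In particular the constants of the probes are negative, so the system is a cascade.

### B.2 Expression of the probe scores

Consider an $\eta$-state with $Q>0$. Exactly one odd digit $j=j_L$ of level $L$ has positive weight. That level is not low, and by (11) it is not high. By part 2 of the Counter Lemma, the earlier levels are centered at some digits $j_1,\dots,j_{L-1}$, and

$$|p_{h,j_h}-1|=\tau_{h+1}/\Lambda\le(N+1)/\Lambda\qquad(h<L).$$

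Replacing these $p_{h,j_h}$ by $1$ changes each $\alpha$ by at most $\Gamma/\Lambda$.

For $2\le h<L$, the weight $v_{h,j_h}$ is within $2\eta$ of $S_{j_h}(\tau_h+\mu\alpha_{h,j_h})$. So $\tau_h+\mu\alpha_{h,j_h}$ is within $\eta$ of $j_h(1+p_{h,j_h})/2$, which gives

$$|E_h-\mu\alpha_{h,j_h}|\le N^2/\Lambda+\eta .$$

Write $\alpha=\alpha_{L,j}$ and $\vartheta=Q-1-2\nu\alpha$. Collecting terms,

$$\Pi_l=\omega(j_1,\dots,j_L,l)-B+\frac12+\Big[\frac{\vartheta}{2\nu}+(\vartheta+2\nu\alpha)\,\omega_{Lk}(j,l)\Big]+r, \tag{12}$$

where $|r|\le k\Gamma/\Lambda+k(N^2/\Lambda+\eta)/\mu\le1/16$.

The score of digit $j$ minus that of the even digit $j+1$ is

$$\Delta=2j+1-2\tau_L+2j\nu\alpha .$$

In terms of $\Delta$, the score of digit $j$ equals

$$j(j+1)(1+2\nu\alpha)-j\Delta. \tag{13}$$

Since $j$ is a contender, $\Delta\ge-\eta$, and $v_{L,j}$ exceeds (13) by at most $2\eta$. Hence $\vartheta\le2\eta$. We require

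$$\eta/\nu+2(\eta+\nu\Gamma)\Omega\le1/16.$$

The square bracket in (12) is then at most $1/16$. It is at least $-1/16$ whenever $\vartheta\ge-2\eta$.

### B.3 The reduction

As outputs, use the total weights and one further output per feature: $p_{h,j}$ for a digit, and its own weight for any other feature. Apply the Embedding Lemma, and set $\lambda_d=\lambda(N+1)$.

We have $n=\Theta(N)$ and $m=n+k'+1$. The rows of the further outputs form a triangular matrix with non-zero diagonal. So $X$ has full column rank, and the path is unique and continuous. Each column of $X$, and $y$, has $O(\log n)$-bit entries over a common $O(\log n)$-bit denominator. The data can be written down in time $O(n^2)$.

**No heavy string.** Suppose every string has weight at most $B-1$. By (12) and the case $Q=0$, all probes score at most $-3/8$ in every $\eta$-state. They are never contenders. By the Counter Lemma, the path is $k$-sparse.

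**A heavy string.** Suppose a string $(j_1,\dots,j_L,l)$ with odd labels has weight at least $B$. By part 3 of the Counter Lemma, level $L$ sweeps an interval on which the earlier levels are centered at $j_1,\dots,j_{L-1}$. On it, the difference $\Delta$ for $j=j_L$ goes continuously from at least $3$ to a negative value. Choose a time at which $\Delta=2\eta$.

At that time $|\tau_L-j-\frac12|<\frac18$ and level $L$ is free, so digit $j$ is its only contender. By (13), $\vartheta\ge-2\eta$. Then (12) gives $\Pi_l\ge3/8$. All $k'$ levels have positive total weight, so the solution has at least $k'$ non-zeros.

An $O(n^{k-\delta})$ algorithm for the two cases would therefore find the maximum clique weight in time $O(N^{k-\delta}\log N)$, contrary to the hypothesis.

**Ties.** Lower each constant $c_i$ by an independent random amount, uniform on a dyadic grid of $\Theta(n^{k+3})$ points in $[0,\eta/3]$. Then embed with tolerance $\eta/3$, using the same $\varepsilon$ for all outcomes. The solutions are $\eta$-states of the unperturbed cascade, so the argument above holds for every outcome.

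For a set $S$ of at most $k$ features, impose $G_i=0$ on $S$ and $v_i=0$ off $S$ in (10). The remaining $n$ quantities, $v_i$ for $i\in S$ and $G_i$ for $i\notin S$, are affine in $\tau$. Their slopes do not depend on $c$, and their intercepts are an invertible linear function of $c$.

A tie requires two of these quantities to have a common zero, which confines $c$ to a hyperplane. This has probability $O(n^{-k-3})$. There are $O(n^{k+2})$ choices of $S$ and of the pair. So with probability $1-O(1/n)$, the homotopy method meets no tie while the support has at most $k$ elements.

## References

A. Abboud, V. Vassilevska Williams and O. Weimann. Consequences of faster alignment of sequences. *ICALP*, 2014.

N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.

A. Backurs and C. Tzamos. Improving Viterbi is hard: better runtimes imply faster clique algorithms. *ICML*, 2017.

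Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

D. Donoho and Y. Tsaig. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. *IEEE Transactions on Information Theory* 54, 2008.

B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Annals of Statistics* 32, 2004.

L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.

O. Fercoq, A. Gramfort and J. Salmon. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.

B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3, 2012.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 1952.

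Y. Li and Y. Singer. The well tempered Lasso. *ICML*, 2018.

J. Liu, Z. Zhao, J. Wang and J. Ye. Safe screening with variational inequalities and its application to Lasso. *ICML*, 2014.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

M. Osborne, B. Presnell and B. Turlach. A new approach to variable selection in least squares problems. *IMA Journal of Numerical Analysis* 20, 2000.

D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix and triangle problems. *FOCS*, 2010.

J. Wang, P. Wonka and J. Ye. Lasso screening rules via dual polytope projection. *Journal of Machine Learning Research* 16, 2015.

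Y. Wang, X. Chen and P. J. Ramadge. Feedback-controlled sequential Lasso screening. arXiv:1608.06010, 2016.
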